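# A constant number of local-planner calls per visited cell for near-optimal motion planning with smooth costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present the *Steady-Front Tree* (SFT), a deterministic planner that finds high-quality paths to all destinations with a constant number of local-planner calls per visited cell. The configuration space is a cube of fixed dimension $d$, the obstacles are arbitrary, and the local planner only reports whether a segment of length at most $\delta$ is free. The cost is any known smooth, strongly convex function of position and direction (a Finsler metric).

For all small $\delta$ and every path of clearance $\delta$ from the start, the tree comes within $\delta$ of the end of that path at no more than $1+O(\delta^2)$ times its cost. The factor is exactly $1$ when the cost does not depend on position, as for path length. SFT makes $O(N)$ calls, where $N$ is the number of $\delta$-balls needed to cover the tree. On every instance, this is at most a constant times the size of any tree with step $\delta$ that merely explores the reachable space to resolution $\delta$. In the worst case it matches an $\Omega(\delta^{-d})$ lower bound for finding any path, while a roadmap fixed in advance needs $\Omega(\delta^{-(3d-1)/2})$ such calls for the same guarantee on length. We count only local-planner calls, and the constants, which depend on $d$ and on the cost, are large.

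## I. Introduction and related work

Sampling-based planners learn about obstacles through a *local planner*, which tests whether a short motion is collision-free. These tests often dominate the running time. RRT [2] spends one test per sample but does not converge to an optimal path. RRG and RRT* [3] pursue optimality by spending logarithmically many tests per sample.

Salzman and Halperin [1] introduced LBT-RRT to interpolate between these extremes. It keeps the cost of every node within a factor $1+\varepsilon$ of its cost in RRG, and in their experiments it needs little more time than RRT. They also asked whether costs such as energy can be handled, and when such a planner should stop. Their work raises a basic question: how many more tests does it take to reach every configuration *cheaply* than to reach it at all?

### A. The price of high-quality planning

**Lazy evaluation:** FMT* [4] and lazy roadmap methods [5] postpone tests until an edge is needed. Haghtalab et al. [6] prove optimality results for such strategies on a given graph. Here the planner must also choose the graph.

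**Finite-time guarantees:** A finite number of tests cannot rule out an arbitrarily narrow shortcut. The usual benchmark is therefore the best path of clearance $\delta$ [7]. Tsao, Solovey and Pavone [8] approximate its length within $1+\varepsilon$ using, for fixed $d$ and $\varepsilon\le1$, $O((\delta\varepsilon)^{-d})$ samples and a connection radius of order $\delta$. They also show that a fixed sample set needs $\Omega(\delta^{-d})$ points for feasibility. Better sample sets [9], [10] reduce the constants but retain the dependence on $\varepsilon$.

**Front propagation:** Dijkstra-like schemes [13], [14] approximate optimal costs on a known domain. Theta* [11] connects grid points to distant ancestors, without a guarantee of optimality. Anya [12] is optimal on a known planar grid. We borrow both the ordering by cost and the use of distant ancestors. In our model, however, a successful test certifies only one segment and says nothing about its surroundings.

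**Shallow-light trees:** Trees that are short and nearly preserve distances from a root obey a trade-off. In the worst case their length, relative to a minimum spanning tree, is unbounded as $\varepsilon\to0$ [15], even with Euclidean Steiner points [16]. The clearance and the tolerance at the destination allow us to avoid this trade-off.

### B. Contribution

Let $N_\delta(A)$ be the least number of balls of radius $\delta$ that cover a set $A$. Admissible costs are defined in Section II. They include length, smoothly weighted length, the kinetic-energy metric of a manipulator, and travel time in a smooth current that is slower than the robot.

> **Main theorem.** Fix $d\ge2$ and an admissible cost. There are $C,\delta_0>0$ such that, for every $\delta\le\delta_0$ and every free space in $[0,1]^d$, SFT builds a tree $\mathcal T$ of tested, collision-free segments with the following properties.
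>
> 1. For every $\delta$-clear path $\pi$ from $x_{\rm init}$ to a point $b$, some node $x$ satisfies $|x-b|<\delta$ and $\mathrm{cost}_{\mathcal T}(x)\le(1+C\delta^2)\,\mathrm{cost}(\pi)$. If the cost does not depend on position, the factor is $1$.
> 2. The local planner is called at most $C\,N_\delta(\mathcal T)$ times, always on segments of length at most $\delta$.

The second property is a statement about each instance. Let $\mathcal R$ be the set of reachable configurations. A tree with step $\delta$ that passes within $\delta$ of every point of $\mathcal R$ has at least $N_{2\delta}(\mathcal R)=\Omega(N_\delta(\mathcal T))$ nodes. So SFT uses at most a constant times the calls that even the luckiest run of RRT with step $\delta$ needs to explore $\mathcal R$ to this resolution.

Unlike LBT-RRT, SFT explores in order of cost. It is compared with all $\delta$-clear paths at termination, rather than with RRG after each sample.

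### C. Outline

Section II defines the model and collects estimates on geodesics. Section III describes SFT and proves the main theorem. Section IV gives two lower bounds, and Section V lists open problems.

## II. Terminology and geometric background

### A. Problem definition and terminology

Let $\mathcal X=[0,1]^d$, let $\mathcal X_{\rm free}\subseteq\mathcal X$ be arbitrary, and let $x_{\rm init}\in\mathcal X_{\rm free}$. Paths are rectifiable. A path is *$\delta$-clear* if its open $\delta$-neighborhood is free. Distances and neighborhoods are Euclidean. A *probe* is a segment submitted to the local planner, which answers *free* or *blocked*. An *$r$-net* is a maximal $r$-separated set.

The cost of a path is $\mathrm{cost}(\pi)=\int F(\pi,\dot\pi)$, where $F$ is defined on $\mathbb R^d\times\mathbb R^d$. We call $F$ *admissible* if:

- $F(x,v)$ is smooth and positive for $v\ne0$, and $F(x,\lambda v)=\lambda F(x,v)$ for $\lambda\ge0$;
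- the Hessian of $F^2$ in $v$ is positive definite for $v\neq 0$;
- $F$ does not depend on $x$ outside some ball.

Symmetry is not required. We multiply $F$ by a constant so that $F(x,v)\ge|v|$. The planner knows $F$, and computations involving only $F$ are not charged. The cost of the tree path to a node $x$ is $\mathrm{cost}_{\mathcal T}(x)$.

**Constants.** The notation $O(\cdot)$ and the positive constants $c$ depend only on $d$ and $F$. We fix an integer $W$ that is large compared with all of them, and put
$$K=W^5,\qquad R=W^6,\qquad H=W^7,\qquad Q=W^{14}.$$
We write $O_W(\cdot)$ when a constant may also depend on $W$.

**Units.** Let $\delta_0=W^{-32}$ and $\eta=\delta/W^8$. For the rest of Section II and in Section III we divide all lengths and costs by $\eta$. The clearance becomes $W^8$, and each derivative of $F$ in $x$ gains a factor $\eta$. Put $S=W^{-20}/\eta$ and $\mu=W^5/S^2$. In terms of the original clearance, $\mu=W^{29}\delta^2$.

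If $F$ does not depend on $x$, then after rescaling we set $\eta=\mu=0$ and take $S\ge W^{20}$ larger than the cost of every segment in $\mathcal X$. In both cases
$$\eta\le W^{-40},\qquad \eta S\le W^{-20}.$$

### B. Geometric background

A *geodesic* is a solution $\gamma$ of the Euler–Lagrange equation of $F$ with $F(\gamma,\dot\gamma)=1$. Geodesics ignore obstacles. We use the following standard facts [19].

- A point and a unit-cost velocity determine a geodesic for all times.
- Any two points are joined by a geodesic of minimum cost.
- In our units, $\ddot\gamma=\eta\,G(\eta\gamma,\dot\gamma)$, where $G$ is bounded and Lipschitz for velocities of norm at most $1$.
- The *momentum* $p=F_v(\gamma,\dot\gamma)$ satisfies $p\cdot\dot\gamma=1$ and $\dot p=F_x(\gamma,\dot\gamma)=O(\eta)$. In particular $1\le|p|=O(1)$.

We restrict each geodesic to an interval of length $100S$ around the times of interest. Its velocity changes by $O(W^{-20})$ there, so $c|\tau-\tau'|\le|\gamma(\tau)-\gamma(\tau')|\le|\tau-\tau'|$.

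The *phase* of $\gamma$ is $\varphi_\gamma(x)=\tau+p(\tau)\cdot(x-\gamma(\tau))$, where $\gamma(\tau)$ is a point of $\gamma$ nearest to $x$. For Euclidean length, this is the coordinate along the line $\gamma$. The derivative of the defining expression in $\tau$ is $\dot p\cdot(x-\gamma)$. Hence, for *every* $\tau$ with $|x-\gamma(\tau)|\le W^8$,
$$|\varphi_\gamma(x)-\tau-p(\tau)\cdot(x-\gamma(\tau))|\le O(\eta W^{16})\le 1/S.\tag{1}$$

**Lemma II.1.** *Let $\pi=\gamma+e$ be a path from $x$ to $x'$, defined on a time interval of length $\ell\le40S$.*

*(a) If $|e|\le r$ and $|\dot e|\le\min\{1,O(r/\ell)\}$, where $1\le r\le H$, then*
$$-O(1/S)\le \mathrm{cost}(\pi)-\bigl(\varphi_\gamma(x')-\varphi_\gamma(x)\bigr)\le O(r^2/\ell).$$

*(b) If $F(\pi,\dot\pi)=1$, then*
$$c|\dot e|^2-O(\eta^2|e|^2)\le-\tfrac{d}{d\tau}(p\cdot e)\le O(|\dot e|^2+\eta^2|e|^2).$$

*Proof.* Put $w=\dot\pi$ and $\Gamma=F(\gamma,w)-p\cdot w$. Taylor expansion in the position gives
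$$F(\pi,w)-1-\tfrac{d}{d\tau}(p\cdot e)=\Gamma+O(\eta|e||\dot e|+\eta^2|e|^2).$$
Convexity and smoothness give $0\le\Gamma\le O(|\dot e|^2)$. For (a), integrate and use (1). The last term contributes $O(\eta r^2)\le1/S$.

For (b), strong convexity gives $\Gamma\ge c\,|w/F(\gamma,w)-\dot\gamma|^2$. Since $F(\gamma,w)=1+O(\eta|e|)$, we get $\Gamma\ge c|\dot e|^2-O(\eta^2|e|^2)$. The mixed term is absorbed by the AM–GM inequality. ∎

**Lemma II.2.** *Let $\gamma,\gamma'$ be geodesics, let $e(s)=\gamma'(\tau'+s)-\gamma(\tau+s)$ with $|e(0)|\le H$, and let $f=\varphi_{\gamma'}-\varphi_\gamma$.*

*(a) We have $|\dot e(s)-\dot e(0)|\le(|\dot e(0)|+1/S)/W$.*

*(b) If $|e(s)|\le H$ and $r=|x-\gamma'(\tau'+s)|\le H$, then*
$$f(x)=\tau'-\tau-p(\tau+s)\cdot e(s)+O(r|\dot e(s)|+1/S).$$

*(c) Let $1\le r\le R$ and $L\le S$. If $|e|\le r$ and $|\dot e|\le r/L$ on an interval of length at most $40L$, then $f$ varies by $O(r^2/L)$ on the $r$-neighborhood of the two corresponding arcs.*

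*Proof.* The geodesic equation gives $|\ddot e|\le O(\eta)(|\dot e|+\eta|e|)$. By Grönwall's inequality, $|\dot e|+\eta|e|$ at most doubles. Integrating $\ddot e$ proves (a). For (b), subtract the two instances of (1) and use $|p'-p|=O(|\dot e|+\eta|e|)$. For (c), combine (b) with the bound $|\frac{d}{ds}(p\cdot e)|=O(r^2/L^2)$ from Lemma II.1(b). ∎

## III. High-quality planning at the price of exploration

By Lemma II.1(a), following a geodesic for time $L$ with bounded sideways error loses only $O(1/L)$ in cost. Long rays are thus accurate, but they take about $L$ probes and may be blocked at the last one. SFT launches such rays only where the front of the tree has advanced steadily for time $L$. It also extends them ahead of the front, where they make shorter rays unnecessary.

### A. Labels, links and beams

Each node $x$ has a label $U(x)\ge\mathrm{cost}_{\mathcal T}(x)$, and $U(x_{\rm init})=0$. Labels and parents never change. Several nodes may share a position. Fix a $1$-net $\Lambda$ of $\mathbb R^d$.

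The tree grows through *events*, each of which has a time. To *extend* along a polygonal path from a node $a$ at time $t$, we probe its edges in order until one is blocked. Each vertex reached becomes a child of the preceding vertex, with label
$$\max\{t,\ U(a)+\text{cost of the path so far}\}.$$

**Links.** For all $z,z'\in\Lambda$ with $|a-z|\le1$ and $|z-z'|\le17Q$, a node $a$ schedules an event at time $U(a)+\mathrm{cost}(\overline{az'})$. Only the first event of each pair $(z,z')$ is executed. It extends along $\overline{az'}$, cut into $\lceil|a-z'|\rceil$ equal pieces.

**Beams.** A *beam* is a tuple $\beta=(L,t,h,o,v)$, where:

- the *level* $L$ is a power of two in $[Q,S]$;
- the *time* $t$ is a positive multiple of $L$;
- $h\in[-W,W]$ is a multiple of $1/L$;
- $o\in\Lambda$ is within distance $1$ of $\mathcal X$;
- $v$ belongs to a fixed $1/(WL)$-net of $\{v:F(o,v)=1\}$.

Its *axis* is the geodesic $\gamma$ with $\gamma(t)=o$ and $\dot\gamma(t)=v$. Its *trail* is $\gamma([t-L,t-W^2])$. We put
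$$\varphi_\beta=\varphi_\gamma+h,\qquad \mathrm{lag}_\beta(x)=U(x)-\varphi_\beta(x).$$
The beam is examined at time $t$, and it *fires* if all of the following hold.

> **(C1) Source.** Some node $a$ and integer $\tau_a\in[t-15L,t-5L]$ satisfy $|a-\gamma(\tau_a)|\le3W$ and $\mathrm{lag}_\beta(a)\le0$.
>
> **(C2) Presence.** Every point of the trail is within $6$ of a node of lag at most $K/L$.
>
> **(C3) No lead.** No node within $W$ of the trail has lag below $-K/L$.
>
> **(C4) No collision.** No blocked probe is contained in the $H$-neighborhood of the trail.
>
> **(C5) Need.** For some integer $\tau\in[t+L,t+3L]$, no node within $1$ of $\gamma(\tau)$ has lag at most $W^3/L$.

To fire, choose a source with $\tau_a$ as large as possible, and put $y_a=a-\gamma(\tau_a)$. For each $y$ in a $1$-net of the ball $\{|y|\le R\}$, extend from $a$ along the *ray* with vertices
$$\gamma(\tau)+(1-\lambda)y_a+\lambda y,\qquad \lambda=\frac{\tau-\tau_a}{t+4L-\tau_a},\qquad \tau=\tau_a,\dots,t+4L.$$
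This takes $O_W(L)$ probes, each of length at most $2$.

### B. SFT

**Algorithm 1: SFT$(x_{\rm init},\delta)$**

1. Create the root and schedule its link events.
2. Process link events and beams in nondecreasing order of time, breaking ties arbitrarily.
   - Execute a link event if it is the first of its pair.
   - Fire a beam if (C1)–(C5) hold.
   - Schedule the link events of all new nodes.
3. Stop when no link event is pending and the time exceeds every label by more than $2W^2$.

Conditions (C2) and (C3) at the point $\gamma(t-W^2)$ require a node of label at least $t-2W^2$. Thus no beam could fire after the stop, and we may analyze the algorithm as if every beam were examined. The count in Section III-D shows that the algorithm does stop.

### C. Analysis: path quality

Unless stated otherwise, a node is one created at any time during the run.

**Observation III.1.** *A node with label less than $t$ exists before any event of time $t$. Moreover, if $\beta$ fires, then (C3) holds for all nodes, including later ones.*

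Indeed, a node created at time $t$ has label at least $t$. Within $W$ of the trail we have $\varphi_\beta\le t-W^2+O(W)<t-1$, so later nodes there have positive lag.

**Observation III.2.** *Suppose that $\beta$ fires, $\tau\in[t+H,t+4L]$ is an integer, and $|w|\le R/4$. Some ray has its vertex $x$ of index $\tau$ within $1$ of $\gamma(\tau)+w$. Up to $x$, this ray stays within $3W+|w|+2$ of the axis. If it is free up to $x$, then $\mathrm{lag}_\beta(x)\le O((W+|w|)^2/L)$.*

Here $\lambda\ge1/2$, so we can choose $y$ within $1$ of $y_a+(w-y_a)/\lambda$. The bound on the lag follows from Lemma II.1(a), together with $U(a)\le\varphi_\beta(a)$ and $t\le\varphi_\beta(x)$.

For a geodesic $\sigma$, write $\mathrm{lag}_\sigma=U-\varphi_\sigma$. The next lemma says that the total loss along a clear corridor decreases with its length.

**Lemma III.3.** *Let $\sigma$ be a geodesic, and let $\ell=\tau_1-\tau_0\in[W^2,S]$. Suppose that the $2H$-neighborhood of $\sigma([\tau_0,\tau_1])$ is free. For every node $a$ within $2W$ of $\sigma(\tau_0)$, there is a node $x$ within $4$ of $\sigma(\tau_1)$ with*
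$$\mathrm{lag}_\sigma(x)\le\mathrm{lag}_\sigma(a)+W^4/\ell.$$

*Proof.* Shift the parameter so that $\mathrm{lag}_\sigma(a)=0$. We use induction on $\lceil\ell\rceil$.

Suppose first that $\ell\le16Q$. Choose $z,z'\in\Lambda$ within $1$ of $a$ and $\sigma(\tau_1)$, respectively. Since $\eta\ell^2\le1$, the link executed for $(z,z')$ stays within $O(W)$ of the arc, so it is free. It creates a node at $z'$ with label at most $U(a)+\mathrm{cost}(\overline{az'})$. By Lemma II.1(a), this node has lag at most $O(W^2/\ell)$.

Now let $\ell>16Q$. Choose a level $L$ with $8L\le\ell<16L$, and a multiple $t$ of $L$ with $1.5L\le\tau_1-t<2.5L$. Then $5.5L<t-\tau_0<14.5L$, and in particular $t>U(a)\ge0$.

Choose $o$ within $1$ of $\sigma(t)$ and $v$ within $O(1/(WL))$ of $\dot\sigma(t)$. By Lemma II.2(a), the resulting axis satisfies $|\gamma-\sigma|\le2$ and $|\dot\gamma-\dot\sigma|\le1/L$ on $[\tau_0,\tau_1]$. Let $h$ be the least multiple of $1/L$ with $\varphi_\gamma(a)+h\ge U(a)$. Lemma II.2(c) gives $h=O(1)$, so these data define a beam $\beta$. It also gives
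$$|\mathrm{lag}_\beta-\mathrm{lag}_\sigma|=O(W^2/L)\quad\text{within }3W\text{ of the arc}.\tag{2}$$

*Case 1: some node $a'$ violates (C3).* Then $a'$ is within $2W$ of a point $\sigma(\tau)$ with $L\le\tau_1-\tau\le4L$. Induction from $a'$ gives a node $x$ within $4$ of $\sigma(\tau_1)$ with
$$\mathrm{lag}_\sigma(x)\le(-K+O(W^2)+W^4)/L\le0.$$

*Case 2: no node violates (C3).* The node $a$ satisfies (C1) with $\tau_a=\lfloor\tau_0\rfloor$. For each trail time $\tau$ we have $4L\le\tau-\tau_0\le\ell-L$. Induction from $a$ and (2) give a node within $6$ of $\gamma(\tau)$ with $\mathrm{lag}_\beta\le K/L$. All these nodes have labels less than $t$, so (C1) and (C2) hold when $\beta$ is examined. So does (C4), because the neighborhood in question is free.

Let $\tau^*$ be an integer nearest to $\tau_1$. If (C5) fails, there is a node $x$ within $1$ of $\gamma(\tau^*)$ with $\mathrm{lag}_\beta(x)\le W^3/L$. Otherwise $\beta$ fires, from a source whose index is at least $\lfloor\tau_0\rfloor$. The ray of Observation III.2 with $w=0$ then stays in the free neighborhood up to $\tau^*$, and it creates such a node.

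In either event $|x-\sigma(\tau_1)|\le4$. By (2), $\mathrm{lag}_\sigma(x)\le2W^3/L\le W^4/\ell$. ∎

We pay for these losses by cutting corners.

**Lemma III.4.** *Let $\pi$ be a path in $\mathcal X$ from $x_{\rm init}$ to $b$. There are points $b_0=x_{\rm init},b_1,\dots,b_k$, with $k\ge0$ and $|b_k-b|\le W^5$, and geodesic arcs $\sigma_i$ from $b_{i-1}$ to $b_i$, such that each arc lies within $O(W^3)$ of $\pi$, has cost $\ell_i\in[W^3,S]$, and*
$$\sum_i(\ell_i+W^5/\ell_i)\le(1+\mu)\,\mathrm{cost}(\pi)+1.$$

*Proof.* Parametrize the remainder of $\pi$ by cost, with $\pi(0)=b_{i-1}$. Let $\ell(T)$ be the minimum cost from $\pi(0)$ to $\pi(T)$, ignoring obstacles, and put $\Delta(T)=T-\ell(T)\ge0$. Stop at the first $T$ at which one of the following occurs:

1. $\ell\ge W^3$ and $\ell\Delta\ge W^5$;
2. $\ell=S$, which is impossible when $\eta=0$;
3. the path ends.

If only the third occurs and $\ell\le W^5$, discard the remainder. Otherwise put $b_i=\pi(T)$ and let $\sigma_i$ be a minimizing geodesic. In the three cases, $\ell+W^5/\ell$ is at most $T$, $(1+\mu)T$ and $T+1$, respectively. Every retained arc consumes cost at least $W^3$, so the process ends, and summation gives the inequality.

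If $\ell=W^3$, the arc is within $W^3$ of $b_{i-1}$. If $\ell>W^3$, then $\ell\Delta\le W^5$ by the minimality of $T$, and so $T\le2\ell$. Extend $\sigma_i$ to $[0,T]$ and put $e=\pi-\sigma_i$. Then $e(0)=0$ and $|e(T)|\le\Delta$. Integrating Lemma II.1(b) gives
$$c\int_0^T|\dot e|^2\le O(\Delta)+O(\eta^2T^2)\int_0^T|\dot e|^2.$$
Hence $\int|\dot e|^2=O(\Delta)$. By Cauchy–Schwarz, $|e|^2=O(T\Delta)=O(W^5)$. ∎

**Theorem III.5.** *For every $\delta$-clear path $\pi$ from $x_{\rm init}$ to $b$, some node $x$ satisfies $|x-b|<\delta$ and $\mathrm{cost}_{\mathcal T}(x)\le(1+\mu)\,\mathrm{cost}(\pi)$.*

*Proof.* Apply Lemma III.4. If $k=0$, take the root. Otherwise let $p_i^-$ and $p_i^+$ be the initial and final momenta of $\sigma_i$, and put $p_{k+1}^-=0$. Starting with $x_0=x_{\rm init}$, we find nodes $x_i$ within $9$ of $b_i$ and track
$$E_i=U(x_i)-p_{i+1}^-\cdot(x_i-b_i),\qquad E_0=0.$$

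We aim at the inner side of each turn. Put $n=p_{i+1}^--p_i^+$ and $w=5n/|n|$, with $w=0$ if $n=0$. Let $\sigma$ be the geodesic arc of cost $\ell_i$ that arrives at $b_i+w$ in the final direction of $\sigma_i$. By Lemma II.2(a), the two arcs differ by at most $6$ in position and $1/S$ in velocity. The $2H$-neighborhood of $\sigma$ is free, since $2H+O(W^3)<W^8$.

Apply Lemma III.3 to $\sigma$ and $x_{i-1}$, obtaining a node $x_i$ within $4$ of $b_i+w$. By Lemma II.2(c) and (1),
$$U(x_i)-p_i^+\cdot(x_i-b_i)\le E_{i-1}+\ell_i+(W^4+O(W^2))/\ell_i.$$
Also $n\cdot(x_i-b_i)\ge|n|$. Therefore
$$E_i\le E_{i-1}+\ell_i+W^5/\ell_i-|n|.$$
At the last step $|n|=|p_k^+|\ge1$. Summing gives $U(x_k)=E_k\le(1+\mu)\,\mathrm{cost}(\pi)$. Finally, $|x_k-b|\le9+W^5<W^8$. ∎

### D. Analysis: calls to the local planner

We must bound the sum of the levels of the fired beams. A separate bound for each level would lose a logarithmic factor, so we also show that distant levels exclude one another. All beams in this subsection are fired beams.

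The *core* of a beam is the part $\gamma([t-L/2,t-W^2])$ of its trail. We say that $\beta$ and $\beta'$ *agree at $z$ at scale $L$* if $z$ is within $4$ of points $\gamma(\tau)$ and $\gamma'(\tau')$, and
$$|\dot\gamma(\tau)-\dot\gamma'(\tau')|=O(K/L),\qquad|\varphi_\beta(z)-\varphi_{\beta'}(z)|=O(R^2/L).$$
The scale will always be a level. The choice of $\tau$ and $\tau'$ affects the velocities by only $O(\eta)$. Agreement at a point is transitive, and we use it in chains of at most three steps, so the constants remain bounded.

**Observation III.6.** *If $\beta,\beta'$ agree as above, then $|\tau-\tau'|=O(W)$. For $|s|\le20L$, the difference $e(s)=\gamma'(\tau'+s)-\gamma(\tau+s)$ satisfies $|\dot e|=O(K/L)$ and $|e|=O(K)$. Within $R$ of these arcs, $|\varphi_\beta-\varphi_{\beta'}|=O(R^2/L)$.*

The first claim holds because $\varphi_\beta(z)=\tau+O(W)$, and likewise for $\beta'$. The others follow from Lemma II.2(a) and (c).

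The next lemma adapts the principle behind Mather's graph theorem [17], that minimizing curves which come close must be nearly parallel.

**Lemma III.7.** *If $z$ is within $4$ of the cores of $\beta$ and $\beta'$, whose levels satisfy $L'\le L$, then the beams agree at $z$ at scale $L'$.*

*Proof.* Let $\tau,\tau'$ be the corresponding core times and define $e$ as above, so that $|e(0)|\le8$. Put $\theta=|\dot e(0)|$ and $f=\varphi_{\beta'}-\varphi_\beta$.

Suppose that $\theta\ge K/L'$, and put $m=W/(4\theta)\le L'/2$. On $[-m,0]$, Lemma II.2(a) gives $\theta/2\le|\dot e|\le2\theta$ and $|e|\le8+W/2$. By (C2), there is a node $x$ within $6$ of $\gamma'(\tau'-m)$ with $\mathrm{lag}_{\beta'}(x)\le K/L'$. This node is within $W$ of the trail point $\gamma(\tau-m)$. Thus (C3) for $\beta$ gives
$$f(x)=\mathrm{lag}_\beta(x)-\mathrm{lag}_{\beta'}(x)\ge-2K/L'.\tag{3}$$
On the other hand, Lemmas II.2(b) and II.1(b) give
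$$f(z)-f(x)\ge cm\theta^2-O(\theta)\ge3\theta,$$
because $W$ is large. Hence $f(z)>0$. The same argument with the beams exchanged, and the same $m$, gives $f(z)<0$. This contradiction shows that $\theta<K/L'$.

Now derive (3) with $m=0$. Lemma II.2(b) gives $|f(x)-f(z)|=O(K/L')$, so $f(z)\ge-O(K/L')$. Exchanging the beams gives the upper bound. ∎

We charge each beam to one of two *territories*. Let $Z^-(\beta)$ and $Z^+(\beta)$ consist of the points of $\Lambda$ within distance $1$ of
$$\gamma([t-2L/R,\ t-L/R])\qquad\text{and}\qquad\gamma([t+L/R,\ t+2L/R]),$$
respectively. Each has at least $cL/R$ points, and the first arc lies in the core. We say that $\beta$ is *covered* by $\beta_1$ if $L_1\ge QL$ and $Z^-(\beta)\cap Z^-(\beta_1)\ne\emptyset$. Uncovered beams are charged to $Z^-$, and covered beams to $Z^+$.

**Lemma III.8.** *Suppose that $\beta$ is covered by $\beta_1$. Then every probe of $\beta$ is free. Every $z\in Z^+(\beta)$ is within $4$ of the core of $\beta_1$, and the two beams agree at $z$ at scale $L$.*

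*Proof.* Take a common point of $Z^-(\beta)$ and $Z^-(\beta_1)$, with corresponding times $\tau,\tau_1$. The beams agree there by Lemma III.7. Observation III.6 gives
$$t\le\tau+2L/R<\tau_1+L_1/R\le t_1,$$
so $\beta$ fired first.

Since $L_1/R\ge W^8L$, the points $\gamma_1(\tau_1+s)$ with $|s|\le20L$ lie in the core of $\beta_1$. Every probe of $\beta$ lies within $R+O(K)\le H$ of these points. By (C4) for $\beta_1$, none was blocked.

At $s=0$ the axes are at distance at most $2$. Over the next $4L/R$ units of time this distance grows by $O(K/R)\le1$. So every $z\in Z^+(\beta)$ is within $4$ of the core of $\beta_1$. Agreement at $z$ follows from Observation III.6. ∎

The following lemma is the step that removes the logarithm. The rays of a long beam could fail to serve a much shorter beam only if the shorter one were ahead of them. A third beam, covering the long one, rules this out.

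**Lemma III.9.** *Let $\beta_2,\beta_3$ be covered beams with $L_3\le L_2$, and let $z\in Z^+(\beta_2)\cap Z^+(\beta_3)$. Then they agree at $z$ at scale $L_3$, and $L_2<QL_3$.*

*Proof.* Let $\beta_1$ cover $\beta_2$, and let $\beta_1'$ cover $\beta_3$. By Lemma III.8, $z$ is within $4$ of the cores of both covers, so Lemma III.7 applies to them. The chain $\beta_2,\beta_1,\beta_1',\beta_3$ shows that all four beams agree at $z$ at scale $L_3$.

Suppose that $L_2\ge QL_3$. We show that (C5) failed for $\beta_3$. Write $\varphi_i$ and $\mathrm{lag}_i$ for the phase and lag of $\beta_i$. Let $\tau_2,\tau_3$ be the times at which $z$ is within $1$ of the two territory arcs. Then
$$t_2\le\tau_2-L_2/R<\tau_3-2L_3/R\le t_3.$$
Thus $\beta_2$ fired first, and by Lemma III.8 all of its rays were completed.

Fix an integer $\tau\in[t_3+L_3,t_3+3L_3]$. By Observation III.6, $\gamma_3(\tau)$ is within $O(K)\le R/4$ of $\gamma_2(\tau')$, where $\tau'=\lceil\tau_2+\tau-\tau_3\rceil\in[t_2+H,t_2+4L_2]$. Observation III.2 supplies a node $x$ of $\beta_2$ within $1$ of $\gamma_3(\tau)$, with $\mathrm{lag}_2(x)\le O(K^2/L_2)$. Since $\beta_2$ and $\beta_1$ agree at scale $L_2$,
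$$\mathrm{lag}_1(x)\le O(R^2/L_2).\tag{4}$$

The rays of $\beta_3$ were also completed. They contain a node $y$ within $1$ of $\gamma_3(\lceil\tau_3\rceil)$ with
$$\mathrm{lag}_3(y)\le O(W^2/L_3),\qquad\mathrm{lag}_1(y)\ge-K/L_1.\tag{5}$$
The second inequality is (C3) for $\beta_1$, as $y$ is within $7$ of its core.

Join $y$ to $x$ by the path $\pi$ obtained by adding a linearly varying offset, of norm at most $1$, to $\gamma_3$. Its duration is between $L_3/2$ and $3L_3$. Its offset from $\gamma_1$, after a shift of time, has norm $O(K)$ and derivative $O(K/L_3)$. The lower bound of Lemma II.1(a) for $\gamma_1$ and the upper bound for $\gamma_3$ give
$$\varphi_1(x)-\varphi_1(y)\le\mathrm{cost}(\pi)+O(1/S)\le\varphi_3(x)-\varphi_3(y)+O(1/L_3).$$
Combining this with (4), (5) and $R^2\le Q$, we obtain
$$\mathrm{lag}_3(x)\le\mathrm{lag}_1(x)-\mathrm{lag}_1(y)+\mathrm{lag}_3(y)+O(1/L_3)\le O(W^2/L_3)\le W^3/L_3.$$
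For every $\tau$, such a node $x$ existed before time $t_3$. This contradicts (C5) for $\beta_3$. ∎

**Theorem III.10.** *SFT terminates and makes $O_W(N_\delta(\mathcal T))$ calls to the local planner.*

*Proof.* We claim that only $O_W(1)$ beams are charged to any $z\in\Lambda$. Consider the uncovered and the covered beams separately. Within each group, levels differ by a factor less than $Q$, and beams of a common level $L$ agree at $z$ at scale $L$. For uncovered beams this follows from the definition and Lemma III.7. For covered beams it is Lemma III.9.

Fix a group, a level $L$, and one such beam $\beta_0$. For any other such beam $\beta$, Observation III.6 gives $|t-t_0|\le4L/R+O(W)<L$, so $t=t_0$. It also gives
$$|o-o_0|=O(K),\qquad|v-v_0|=O(K/L),\qquad t+h=\varphi_{\beta_0}(o)+O(R^2/L).$$
This leaves $O_W(1)$ choices for $o$, then for $v$, and then for $h$. The claim follows.

Let $\Lambda_{\mathcal T}$ be the set of points of $\Lambda$ within $10$ of a node. Then $|\Lambda_{\mathcal T}|=O_W(N_\delta(\mathcal T))$, which is finite because $\mathcal T\subseteq\mathcal X$. Every charged point is within $4$ of a core, so it belongs to $\Lambda_{\mathcal T}$ by (C2). Each beam is charged to at least $cL/R$ points, and therefore
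$$\sum_{\beta\text{ fired}}L(\beta)=O_W(|\Lambda_{\mathcal T}|).$$
This bounds the probes of all beams. There are $O_W(|\Lambda_{\mathcal T}|)$ executed links, each with $O_W(1)$ probes. Only finitely many nodes are created, so the stopping condition is eventually met. ∎

Theorems III.5 and III.10 together prove the main theorem.

### E. Discussion

We return to the original units. LBT-RRT maintains one roadmap for feasible paths and another for lower bounds. In SFT a single tree supplies both. For any $b$, the least cost of a node within $\delta$ of $b$, divided by $1+\mu$, is a lower bound on the cost of *every* $\delta$-clear path to $b$. If there is no such node, there is no such path.

When $b$ has a $\delta$-clear path, the segment from any of these nodes to $b$ is free. It adds $O(\delta)$ to the cost.

For anytime use, run SFT with clearances $\delta_0,\delta_0/2,\delta_0/4,\dots$. All runs down to $\delta$ take $O(\delta^{-d})$ calls in total. This gives a stopping criterion: after the run for $\delta$, any path that beats the lower bound must have clearance less than $\delta$.

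## IV. Lower bounds

In this section the cost is length, $d\ge2$ is fixed, and $\delta$ is small. Put $x_{\rm init}=(\frac18,\frac12,\dots,\frac12)$ and $x_{\rm goal}=(\frac78,\frac12,\dots,\frac12)$. A *solution* is a free path from $x_{\rm init}$ to within $\delta$ of $x_{\rm goal}$.

The first bound extends the one of [8] from fixed sample sets to all planners, by a standard argument with hidden openings.

**Theorem IV.1.** *Suppose that a randomized planner makes at most $q$ calls, on segments of any length, and returns a solution with probability at least $1/2$ whenever there is a $\delta$-clear path to $x_{\rm goal}$. Then $q=\Omega(\delta^{-d})$.*

*Proof.* Place $m=\Theta(1/\delta)$ walls perpendicular to the first axis, spaced $3\delta$ apart in the slab $\frac14\le x_1\le\frac34$. In each wall, mark $M=\Theta(\delta^{1-d})$ disjoint open discs of radius $\delta$, away from the boundary of the cube. Open one disc in each wall, uniformly and independently. Each of the $M^m$ instances has a $\delta$-clear path, and a given path solves at most one of them.

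We simulate a call by questions of the form "is this disc open?". Go through the walls that the segment meets and whose openings are unknown. For each, take a point of the segment on that wall. If it lies in no marked disc, answer *blocked*. Otherwise ask about its disc, and answer *blocked* if that disc is closed. If the call survives all these steps, the known openings determine its answer.

A run receives at most $q$ negative and $m$ positive replies. For fixed random bits, it thus has at most $\binom{q+m}{m}$ possible outputs. Hence $\frac12M^m\le(\mathrm e(q+m)/m)^m$, which gives $q+m\ge mM/(2\mathrm e)$. ∎

The second bound shows that a roadmap fixed in advance does pay for quality. Its count of positions and directions is in the spirit of lower bounds for Euclidean spanners [18].

**Theorem IV.2.** *Let $0\le\varepsilon\le1$, and let $E$ be a fixed finite set of segments of length at most $\delta$. Suppose that, for every free space and every $\delta$-clear path $\pi$ from $x_{\rm init}$ to $x_{\rm goal}$, the union of the free segments of $E$ contains a solution of length at most $(1+\varepsilon)\,\mathrm{cost}(\pi)$. Then*
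$$|E|=\Omega\bigl(\delta^{-d}(\varepsilon+\delta)^{-(d-1)/2}\bigr).$$

*Proof.* Choose $a\in\{\frac14\}\times[\frac14,\frac34]^{d-1}$ and $b\in\{\frac34\}\times[\frac14,\frac34]^{d-1}$ uniformly and independently. Let the free space be the open $\delta$-neighborhood of the polygonal path $x_{\rm init},a,b,x_{\rm goal}$. Let $u$ be the unit vector from $a$ toward $b$.

We may take the promised solution to be simple. It has a subpath crossing the slab $\frac14\le x_1\le\frac34$, whose ends are within $O(\delta)$ of $a$ and $b$. By the triangle inequality for the two remaining parts, this subpath has length at most $|a-b|+O(\varepsilon+\delta)$. Its unit tangent $w$ therefore satisfies $\int(1-u\cdot w)=O(\varepsilon+\delta)$. On a portion of length at least $1/4$, the tangent is within $\alpha=O(\sqrt{\varepsilon+\delta})$ of $u$. This portion lies within $O(\delta)$ of the line $ab$.

Now fix a point of a segment of $E$ in the slab. The probability that the line $ab$ passes within $O(\delta)$ of this point, and has direction within $\alpha$ of that segment, is $O((\delta\alpha)^{d-1})$. Taking expectations shows that $E$ has total length $\Omega((\delta\alpha)^{1-d})$. Divide by $\delta$. ∎

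For $\varepsilon=0$, a fixed roadmap thus needs $\Omega(\delta^{-(3d-1)/2})$ segments, whereas SFT tests $O(\delta^{-d})$.

## V. Conclusion and future work

Measured in short local-planner calls and against paths of clearance $\delta$, high-quality paths to all destinations cost only a constant factor more than exploration. This holds for arbitrary obstacles and every admissible cost.

We have not optimized the constants, and as stated they are far too large for an implementation. SFT also examines many more beams than it fires, so our bound does not extend to running time. It remains open whether the same guarantee can be achieved in time linear in $N_\delta(\mathcal T)$.

Lemma III.7 relies on strong convexity. It would be interesting to know whether the main theorem holds for costs such as the sum of the path lengths of several robots, or for systems with differential constraints.
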